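\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Escaping Saddle Points with Preconditioned SGD: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Staib, Reddi, Kale, Kumar and Sra states that SGD with an inexact, position-dependent preconditioner reaches a $(\tau,\sqrt{\rho\tau})$-stationary point in $\tilde O(\tau^{-5})$ iterations. We give a self-contained proof of about two pages. Near a saddle point we follow a single number, the expected smoothed absolute value of one linear coordinate. Taylor's formula shows that this number grows geometrically unless the gradients are large, and the usual descent inequality limits how often they can be large. The same proof shows that the algorithm's periodic large steps are optional, tolerates a larger preconditioner error, and improves the dependence on the failure probability.
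\end{abstract}

\section{Introduction}

Adaptive methods such as RMSProp multiply each stochastic gradient $g_t$ by a matrix learned during training. \citet{staib} model them by the update
\[
x_{t+1}=x_t-\eta_t\hat A_tg_t,
\]
where $\hat A_t$ approximates an ideal preconditioner $A(x_t)$ and the stepsize is enlarged at regular intervals. Their main result, Theorem~4.4 of that paper, assumes $\norm{\hat A_t-A(x_t)}=O(\tau^{1/2})$. It states that for small $\tau$, with probability $1-\delta$, a $(\tau,\sqrt{\rho\tau})$-stationary point is reached within
\begin{equation}\label{eq:original}
\tilde O\left(\frac{\Lambda_1^4\Lambda_2^4\Gamma^4}{\lambda_-^{10}\nu^4}\cdot\frac{L^3}{\rho\delta^3}\cdot\tau^{-5}\right)
\end{equation}
iterations, up to further constants of the problem. The symbols are defined in Sections~\ref{sec:notation} and~\ref{sec:assumptions}.

The difficult part is to show that the iterates leave a saddle point. The original proof writes the displacement as a sum of six vectors involving matrix powers, expands its squared norm, and balances seven error terms against the effect of one large step.

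In this paper we replace that calculation by a scalar inequality. Let $y_t$ be the coordinate of $x_t$ along an unstable direction, and let $V(y)=\sqrt{y^2+s^2}$ for a suitable small $s$. We show that
\begin{equation}\label{eq:idea}
\E V(y_{t+1})\ \ge\ (1+\tfrac34\eta\gamma)\,\E V(y_t)-\eta_t\E|e_t|,
\end{equation}
where $\eta$ is the base stepsize, $\gamma$ measures the negative curvature, and $e_t$ collects all approximation errors.

\paragraph{Contributions:}
\begin{itemize}
\item We prove the theorem for the same algorithm and under the same assumptions, using Taylor's formula, Cauchy--Schwarz and elementary facts about conditional expectation. The proof needs no matrix powers, auxiliary trajectories or concentration inequalities.
\item One argument covers both the periodically enlarged stepsize and a constant stepsize.
\item The admissible preconditioner error grows from $O(\tau^{1/2})$ to $o(\tau^{1/4}/\log(1/\tau))$, and the factor $\Gamma^4/(\nu^4\delta^3)$ in~\eqref{eq:original} becomes $\Gamma^3/(\nu^2\delta)$.
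\end{itemize}

\subsection{Related work}

\paragraph{Rates for escaping saddle points.}
Polynomial bounds for noisy SGD go back to \citet{ge}. The proof of \citet{staib} extends that of \citet{daneshmand}, which \citet{wang} also adapt to momentum. We keep two ingredients from these proofs and derive both below. One is the choice of a left eigenvector of the preconditioned Hessian. The other is the fact that small gradients confine the iterates, called ``improve or localize'' by \citet{jinagd}. Our use of the descent inequality is standard~\citep{ghadimi}.

Other proofs treat SGD without a preconditioner. \citet{jin} obtain the better exponent $\tau^{-4}$ by injecting Gaussian noise, coupling two runs and applying concentration inequalities. \citet{fang} obtain $\tau^{-3.5}$ for dispersive noise. \citet{vlaski} already avoid both large steps and concentration. They assume a regular noise covariance and compare SGD with an auxiliary linear recursion, using moments up to order four. \citet{chen} bound hitting times for Langevin dynamics, guided by the Ornstein--Uhlenbeck process. In our proof, \eqref{eq:idea} takes the place of these couplings and comparisons.

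\paragraph{Asymptotic avoidance of unstable points.}
The idea of following a scalar measure of distance from the stable manifold is classical; see \citet{pemantle} and the related work of \citet{brandiere}. Avoidance results for adaptive methods are given by \citet{barakat} and \citet{gadat}, and \citet{qiu} dispense with lower bounds on the noise. These avoidance theorems are asymptotic. Our argument can be viewed as a finite-time form of the classical idea, with a hyperplane in place of the manifold. Smoothing $|y|$ to expose the effect of noise at the origin is familiar from proofs of Tanaka's formula.

\section{Notation and definitions}\label{sec:notation}

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and let $F=f(x_0)-\inf f$ be finite. We take $F>0$, since otherwise $x_0$ is already a minimizer. Norms are Euclidean for vectors and operator norms for matrices. We abbreviate $\nabla_t=\nabla f(x_t)$ and $A_t=A(x_t)$.

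\begin{definition}
Call $x$ \emph{$(\tau,\sqrt{\rho\tau})$-stationary}, or simply \emph{stationary}, when $\norm{\nabla f(x)}\le\tau$ and $\nabla^2f(x)\succeq-\sqrt{\rho\tau}\,I$. Call $x$ a \emph{saddle} when the first condition holds and the second fails.
\end{definition}

Algorithm~\ref{alg} is Algorithm~4 of \citet{staib}, with their $t_{\rm thresh}$ written as $n$. As there, $\hat A_t$ is selected before $g_t$ is drawn. We write $\E_t$ for expectation given everything that precedes this draw, so $\E_tg_t=\nabla_t$.

\begin{algorithm}[h]
\caption{Inexactly preconditioned SGD}\label{alg}
\begin{algorithmic}
\For{$t=0,1,2,\dots$}
\State select any matrix $\hat A_t$ with $\norm{\hat A_t-A_t}\le\Delta$
\State draw a stochastic gradient $g_t$ at $x_t$
\State set $\eta_t=r$ if $n$ divides $t$, and $\eta_t=\eta$ otherwise
\State $x_{t+1}\gets x_t-\eta_t\hat A_tg_t$
\EndFor
\end{algorithmic}
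\end{algorithm}

\section{The Escape Coordinate}

This section motivates the choice of $V$; the proof does not rely on it. Near a saddle there is an affine coordinate that evolves as
\[
y_{t+1}=(1+\eta_t\mu)\,y_t+\eta_te_t+(\text{mean-zero noise}),\qquad \mu\ge\gamma>0.
\]

\subsection{Why track an absolute value?}

The error $e_t$ is quadratic in the displacement from the saddle, and small gradients control the second moment of that displacement. So the quantity we can easily bound is $\E|e_t|$. A recursion for $\E y_t^2$ would ask for higher moments. A recursion for $\E|y_t|$ asks for nothing more, because Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E|y_{t+1}|\ge(1+\eta\gamma)\E|y_t|-\eta_t\E|e_t|.
\end{equation}

\subsection{Why smooth it?}

Inequality~\eqref{eq:jensen} discards the noise, so it says nothing if we start at $y=0$. The function $V$ is still convex and $1$-Lipschitz, but it is never smaller than $s$, and it has curvature about $1/s$ near the origin. There the noise raises $V$ by about $\eta^2\nu/s$ per step, where $\nu$ is the noise level. If $s^2\approx\eta\nu/\gamma$, this gain is $\eta\gamma s$. The noise then produces the same relative growth near the origin as the negative curvature does far from it.

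\section{Main Result: From Scalar Growth to Convergence}

\subsection{Assumptions and notation}\label{sec:assumptions}

We use the hypotheses of \citet[Definition~4.2 and Section~4.2.3]{staib}, with positive constants.
\begin{itemize}
\item[(P1)] $A(x)$ is symmetric and $\alpha$-Lipschitz in $x$, and $A(x)\succeq\lambda_-I$.
\item[(P2)] $\norm{A(x)\nabla f(x)}^2\le\Lambda_1\nabla f(x)^TA(x)\nabla f(x)$ for all $x$.
\item[(P3)] If $\tilde f$ is the second-order Taylor polynomial of $f$ at a point $x'$, then for all $x$,
\[
\norm{A(x')(\nabla f(x)-\nabla\tilde f(x))}\le\Lambda_2\norm{\nabla f(x)-\nabla\tilde f(x)}.
\]
\item[(P4)] $\norm{A_tg_t}\le M$, \ $\E_t\norm{A_tg_t}^2\le\Gamma$, \ and $A_t\E_t[g_tg_t^T]A_t\succeq\nu I$.
\end{itemize}
Condition (P3) is written as it is used in the original proof. The original definition can also be read with $A(x)$ in place of $A(x')$, and the theorem holds under that reading too (Appendix~\ref{app:reading}). We do not need the further assumptions that $\hat A_t$ satisfies (P2) and that $M=O(\sqrt\Gamma)$.

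\subsection{Second-order convergence}

Fix $\theta\in(0,1]$ and set
\begin{equation}\label{eq:params}
\gamma=\lambda_-\sqrt{\rho\tau},\qquad
\omega=\log\frac1\tau,\qquad
\eta=\frac{10^{-10}\,\theta^2\nu\gamma^5}{(\Lambda_1\Lambda_2\rho L\Gamma\omega^3)^2},\qquad
n=\Big\lceil\frac{\omega}{\eta\gamma}\Big\rceil.
\end{equation}
The large stepsize may be any $r\in[\eta,\eta\sqrt n]$. This includes the relation $r=\eta\sqrt n/3$ satisfied by the original parameters, as well as $r=\eta$.

\begin{theorem}\label{thm:main}
Assume (P1)--(P4), and run Algorithm~\ref{alg} with these parameters and with $\Delta=o(\tau^{1/4}/\omega)$, for instance $\Delta=O(\tau^{1/2})$. Put
\[
T_0=\frac{F}{\eta^2L\Gamma}+2n
=\tilde O\left(F\cdot\frac{\Lambda_1^4\Lambda_2^4\Gamma^3}{\lambda_-^{10}\nu^2}\cdot\frac{L^3}{\rho\,\theta^4}\cdot\tau^{-5}\right).
\]
The following hold for all small enough $\tau$.
\begin{enumerate}
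\item[(a)] The first time $N^*$ at which $x_t$ is $(\tau,\sqrt{\rho\tau})$-stationary satisfies $\E N^*\le T_0$. Hence such a point is reached within $T_0/\delta$ iterations with probability at least $1-\delta$.
\item[(b)] For each integer $T\ge T_0$, a point drawn uniformly from $x_0,\dots,x_{T-1}$ is stationary with probability at least $1-\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Part (a) with $\theta=1$ gives~\eqref{eq:original}, in which $F$ is suppressed. Indeed, taking traces in (P4) shows $\Gamma\ge d\nu$, so
\[
\frac{\Gamma^3}{\nu^2\delta}\le\frac{\delta^2\nu}{d}\cdot\frac{\Gamma^4}{\nu^4\delta^3}.
\]
The prefactor is at most $1$ for the full-matrix and diagonal RMSProp preconditioners, which have $\nu\le1$. In general it is independent of $\tau$, so for small $\tau$ it is absorbed by the $\tilde O$. It reflects only the normalization of $A$: multiplying the preconditioners by $c$ and dividing the stepsizes by $c$ changes neither the iterates nor $T_0$, but divides the expression in~\eqref{eq:original} by $c^2$.

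\section{Discussion}

\subsection{Comparison to the original analysis}

The original theorem concerns reaching a stationary point, and its proof goes through a uniformly random iterate. Part (b) with $\theta=\delta$ gives that guarantee with the factor $\Gamma^3/(\nu^2\delta^4)$. The power of $\delta$ here exceeds the one in~\eqref{eq:original}. However, substituting the parameters of \citet[Appendix~D]{staib} into their formula $T=2F/(\delta g_{\rm thresh})$ gives the factor $\Gamma^3M^4/(\nu^4\delta^4)$. Ours is no larger, since $M^2\ge d\nu$. We have not optimized logarithms: $T_0$ contains $\omega^{12}$, whereas the original parameters give a squared logarithm.

The original escape argument starts at a large step, and it uses $\norm{\nabla_t}\le\tau$ throughout the escape although this is assumed only at the first point. Lemma~\ref{lem:escape} needs neither restriction.

\subsection{What is the large step for?}

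Under (P4) it is unnecessary, because the noise of the ordinary steps accumulates. It is useful if noise is guaranteed only along the escape direction at the saddle itself, a relaxation mentioned in a footnote of \citet{staib}. Appendix~\ref{app:cnc} treats that case with~\eqref{eq:jensen}.

\subsection{Estimating the preconditioner}

Like the theorem it reproves, Theorem~\ref{thm:main} takes the accuracy of $\hat A_t$ as a hypothesis. We do not revisit the separate results of \citet{staib} on attaining this accuracy with moving averages.

\appendix

\section{Main Proof}\label{app:proof}

\subsection{Definitions}

Asymptotic notation refers to $\tau\to0$ with $\theta$ and the constants of the problem fixed. No threshold on $\tau$ below depends on the iterates. Put
\[
u_t=\hat A_tg_t,\qquad p_t=\nabla_t^TA_t\nabla_t,\qquad S=n\eta,\qquad q=\frac{16\eta L\Gamma}{\theta},\qquad s^2=\frac{\eta\nu}{32\gamma}.
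\]
For every vector $v$ we have $\norm{(\hat A_t-A_t)v}\le\Delta\norm v\le(\Delta/\lambda_-)\norm{A_tv}$. Since $\Delta\to0$, the assumptions therefore give, for small $\tau$ and every unit vector $w$,
\begin{gather}
\norm{u_t}\le2M,\qquad \E_t\norm{u_t}^2\le2\Gamma,\qquad
\E_t(w^Tu_t)^2\ge\big(\sqrt\nu-\Delta\sqrt\Gamma/\lambda_-\big)^2\ge\nu/2,\label{eq:noise}\\
\norm{\E_tu_t}^2\le2\Lambda_1p_t,\qquad \nabla_t^T\E_tu_t\ge p_t/2,\qquad p_t\ge\lambda_-\norm{\nabla_t}^2.\label{eq:drift}
\end{gather}
The steps are bounded, so all expectations over finite horizons below are finite. By $L$-smoothness,
\begin{equation}\label{eq:descent}
\E_tf(x_{t+1})\le f(x_t)-\tfrac12\eta_tp_t+\eta_t^2L\Gamma.
\end{equation}
Finally, $\omega/\gamma\le S\le2\omega/\gamma$. Any $n$ consecutive times contain exactly one multiple of $n$, so over such a window
\begin{equation}\label{eq:window}
\sum\eta_t\le2S,\qquad\sum\eta_t^2\le2\eta S.
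\end{equation}

\subsection{High level picture}

The descent inequality makes $p_t$ small on average. The next lemma says that $p_t$ cannot be small on average just after a saddle.

\begin{lemma}\label{lem:escape}
For small $\tau$ and every $k$, if $x_k$ is a saddle then $\E_k\sum_{t=k}^{k+n-1}\eta_tp_t\ge Sq$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\norm{\nabla_k}>\tau$, then $p_k\ge\lambda_-\tau^2\ge q$, because $q=O(\tau^{5/2})$. Together with the lemma, this gives
\[
\eta q\,\mathbf 1\{x_k\text{ is not stationary}\}\le\eta_kp_k+\frac1n\E_k\sum_{t=k}^{k+n-1}\eta_tp_t.
\]
Let $N$ be a bounded stopping time, and let $B$ count the times $k<N$ at which $x_k$ is not stationary. Multiply by $\mathbf 1\{k<N\}$, which is known at time $k$, sum over $k$, and take expectations. Each $t$ lies in at most $n$ windows, so
\[
\eta q\,\E B\le2\E\sum_{t<N+n}\eta_tp_t\le4F+4\eta^2L\Gamma\,(2\E N+3n).
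\]
The second inequality sums~\eqref{eq:descent} up to the stopping time $N+n$ and uses $\sum_{t<m}\eta_t^2\le(2m+n)\eta^2$. Dividing by $\eta q=16\eta^2L\Gamma/\theta$ yields
\[
\E B\le\tfrac\theta2\,(\E N+T_0).
\]
For (a), take $N=\min\{N^*,T\}$. Then $B=N$, so $\E N\le T_0$. Let $T\to\infty$ and apply Markov's inequality. For (b), take $N=T\ge T_0$, which gives $\E B/T\le\theta$.
\end{proof}

\subsection{Growth in one step}

Let $V(y)=\sqrt{y^2+s^2}$ and $\kappa=1+\frac34\eta\gamma$.

\begin{lemma}\label{lem:scalar}
Let $y,e\in\mathbb R$, $h\ge\eta$ and $\mu\ge\gamma$. If a random variable $\xi$ satisfies $\eta|\xi|\le s$, $\E\xi^2\ge\nu/2$ and $\E\xi=\mu y+e$, then
\[
\E V(y+h\xi)\ge\kappa V(y)-h|e|.
\]
\end{lemma}

\begin{proof}
Write $v=V(y)$. We have $V'(y)=y/v$, $|V'|\le1$ and $V''=s^2/V^3>0$. For $0\le a\le\eta$ we also have $V(y+a\xi)\le v+s\le2v$. Keeping only this range of $a$ in Taylor's formula gives
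\[
V(y+h\xi)-v-\frac{hy\xi}{v}=\xi^2\int_0^h(h-a)V''(y+a\xi)\,da\ \ge\ \frac{\eta^2s^2\xi^2}{16v^3}.
\]
Take expectations and use $\eta\nu=32\gamma s^2$:
\[
\E V(y+h\xi)\ge v+\eta\gamma\Big(\frac{y^2}{v}+\frac{s^4}{v^3}\Big)-h|e|.
\]
With $b=s^2/v^2$, the expression in parentheses equals $(1-b+b^2)v\ge\frac34v$.
\end{proof}

\subsection{Negative curvature regime: Proof of Lemma~\ref{lem:escape}}

Condition on the history at time $k$, and write $\E$ for $\E_k$. Sums run over the window $\{k,\dots,k+n-1\}$. Put $z_t=x_t-x_k$, and suppose for contradiction that $\E\sum\eta_tp_t<Sq$.

\paragraph{Step 1: the iterates stay close.}
Split each $u_j$ into $\E_ju_j$ and a martingale difference. Apply Cauchy--Schwarz to the former and orthogonality to the latter. By \eqref{eq:noise}, \eqref{eq:drift} and~\eqref{eq:window}, for $k\le t\le k+n$,
\begin{align}
\E\norm{z_t}^2&\le2\Big(\sum\eta_j\Big)\sum\eta_j\E\norm{\E_ju_j}^2+2\sum\eta_j^2\E\norm{u_j}^2\label{eq:localize}\\
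&\le8\Lambda_1S^2q+8\eta S\Gamma\ \le\ 9\Lambda_1S^2q=:R^2.\notag
\end{align}
The last inequality holds because $S\to\infty$ while $q/\eta$ is constant. From~\eqref{eq:params},
\begin{equation}\label{eq:orders}
s=\Theta(\tau\omega^{-3}),\qquad R=\Theta(\tau^{3/4}\omega^{-2}),\qquad R/s=\Theta(\omega\tau^{-1/4}).
\end{equation}

\paragraph{Step 2: the escape coordinate.}
Let $H=\nabla^2f(x_k)$, and let $v$ be a unit vector with $v^THv<-\sqrt{\rho\tau}$. The Rayleigh quotient of $A_k^{1/2}HA_k^{1/2}$ at $A_k^{-1/2}v$ is $v^THv/(v^TA_k^{-1}v)\le-\gamma$. So this symmetric matrix has an eigenvector $\phi$ with eigenvalue $-\mu\le-\gamma$. The unit vector $w$ along $A_k^{-1/2}\phi$ satisfies $w^TA_kH=-\mu w^T$. Define
\[
y_t=-\frac1\mu\,w^TA_k(\nabla_k+Hz_t)=y_k+w^Tz_t,\qquad\xi_t=-w^Tu_t.
\]
Then $y_{t+1}=y_t+\eta_t\xi_t$ and $\E_t\xi_t=\mu y_t+e_t$, where
\[
e_t=w^TA_k(\nabla_k+Hz_t-\nabla_t)+w^T(A_k-\hat A_t)\nabla_t.
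\]
By~\eqref{eq:noise}, $\E_t\xi_t^2\ge\nu/2$, and $\eta|\xi_t|\le2\eta M\le s$ for small $\tau$. Applying Lemma~\ref{lem:scalar} conditionally at time $t$ gives
\begin{equation}\label{eq:growth}
\E V(y_{t+1})\ge\kappa\,\E V(y_t)-\eta_t\E|e_t|.
\end{equation}

\paragraph{Step 3: the total error is at most $s/2$.}
The Lipschitz Hessian gives $\norm{\nabla_k+Hz_t-\nabla_t}\le\frac\rho2\norm{z_t}^2$. By (P1) and (P3),
\begin{equation}\label{eq:error}
|e_t|\le\Lambda_2\rho\norm{z_t}^2+(\Delta+\alpha\norm{z_t})\norm{\nabla_t}.
\end{equation}
By~\eqref{eq:drift}, $\sum\eta_t\E\norm{\nabla_t}^2\le Sq/\lambda_-$. Step 1 and Cauchy--Schwarz now yield
\[
D:=\sum\eta_t\E|e_t|\le2S\Lambda_2\rho R^2+(\Delta+\alpha R)\,S\sqrt{2q/\lambda_-}.
\]
The second term is $O((\Delta+R)R)$, which is $o(s)$ by~\eqref{eq:orders} and the hypothesis on $\Delta$. By the choice of $\eta$, the first term is
\[
18\Lambda_1\Lambda_2\rho S^3q\le2304\,\frac{\Lambda_1\Lambda_2\rho L\Gamma\omega^3}{\theta\gamma^3}\,\eta=2304\cdot10^{-5}\sqrt{\eta\nu/\gamma}<\frac s4.
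\]
Hence $D\le s/2\le V(y_k)/2$ for small $\tau$.

\paragraph{Step 4: the contradiction.}
Iterate~\eqref{eq:growth}, and then use Step 1 and the fact that $V$ is $1$-Lipschitz:
\[
\tfrac12\kappa^nV(y_k)\le\kappa^n\big(V(y_k)-D\big)\le\E V(y_{k+n})\le V(y_k)+R.
\]
Since $V(y_k)\ge s$, this gives $\kappa^n\le2+2R/s=O(\omega\tau^{-1/4})$. But $\kappa^n\ge\exp(n\eta\gamma/2)\ge\tau^{-1/2}$, a contradiction for small $\tau$. This proves Lemma~\ref{lem:escape} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Variants of the Assumptions}

Nothing in this section is needed for Appendix~\ref{app:proof}.

\subsection{The other reading of (P3)}\label{app:reading}

Suppose (P3) holds with $A(x)$ in place of $A(x')$. It was used only for~\eqref{eq:error}. If $\alpha\norm{z_t}\le\Lambda_2$, replacing $A_t$ by $A_k$ at most doubles $\Lambda_2$, and \eqref{eq:error} has a factor of two to spare.

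If $\alpha\norm{z_t}>\Lambda_2$, apply Lemma~\ref{lem:scalar} at time $t$ with $\gamma$ in place of $\mu$ and with $e_t=\E_t\xi_t-\gamma y_t$. By (P2) and Cauchy--Schwarz, $\norm{A\nabla f}\le\Lambda_1\norm{\nabla f}$ everywhere. So for small $\tau$,
\[
|e_t|\le2\Lambda_1\norm{\nabla_t}+\Lambda_1\tau+\gamma\norm{z_t}
\le\frac{2\Lambda_1\alpha}{\Lambda_2}\norm{z_t}\norm{\nabla_t}+\Lambda_2\rho\norm{z_t}^2.
\]
Thus \eqref{eq:growth} and~\eqref{eq:error} hold in both cases, with a larger constant in place of $\alpha$. That constant affects only how small $\tau$ must be.

\subsection{Noise only in the escape direction}\label{app:cnc}

Replace the last condition in (P4) by $\E_k(w^TA_kg_k)^2\ge\nu$, required only when $x_k$ is a saddle and only for the vector $w$ of Step 2. Take $\theta=1$ and $r=\eta\sqrt n$, and define $\eta$ and $s$ with $\nu^2/(8M^2)$ in place of $\nu$. We show that $\E N^*\le T_0$ still holds. The factor $\Gamma^3/\nu^2$ in $T_0$ then becomes $O(\Gamma^3M^4/\nu^4)$, as with the original parameters.

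Let $n$ divide $k$, and suppose that $x_k$ is not stationary but $\E\sum\eta_tp_t<Sq$.

\emph{Case 1: $x_k$ is a saddle.} Steps 1 and 3 and the definition of $y_t$ are unchanged. Since $\E\xi_k=O(\tau)$, we have $\operatorname{Var}\xi_k\ge\nu/4$, and so
\[
4M\,\E|y_{k+1}|\ge\E[y_{k+1}(\xi_k-\E\xi_k)]=r\operatorname{Var}\xi_k\ge r\nu/4.
\]
As $r^2\ge\eta/\gamma$, this gives $\E|y_{k+1}|\ge s$. Run Step 4 from time $k+1$, with $|y|$ in place of $V$ and Jensen's inequality~\eqref{eq:jensen} in place of~\eqref{eq:growth}. It yields $\kappa^{n-1}\le2+4R/s$, again a contradiction.

\emph{Case 2: $\norm{\nabla_k}>\tau$.} The first $\lceil1/\eta\rceil$ stepsizes of the window have sum between $1$ and $2$. At one of these times $t$ we therefore have $\E p_t\le Sq$, and~\eqref{eq:localize} on this shorter window gives $\E\norm{z_t}^2=O(Sq)$. Hence
\[
\norm{\nabla_k}^2\le2\E\norm{\nabla_t}^2+2L^2\E\norm{z_t}^2=O(Sq)=O(\tau^2\omega^{-5}),
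\]
which is also a contradiction.

So $\E\sum\eta_tp_t\ge Sq$ whenever $n$ divides $k$ and $x_k$ is not stationary. For these $k$, \eqref{eq:descent} and~\eqref{eq:window} give $\E_kf(x_{k+n})\le f(x_k)-6n\eta^2L\Gamma$. Summing until the first multiple of $n$ with a stationary iterate gives $\E N^*\le F/(6\eta^2L\Gamma)\le T_0$.

\end{document}
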